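# A threshold for dropping the data-fitting term in two-phase salt-and-pepper noise removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Conjugate gradient methods for impulse noise removal minimize the second-phase functional without its $\ell_1$ data-fitting term. We ask when this omission changes the restoration. We assume symmetric salt-and-pepper noise of level $1-q$ with $q\to0$, exact detection, a large grid, and a Huber-type potential of width $\alpha\le1$. The critical order of the regularization parameter $\beta$ is
$$\beta_c=\Lambda^{3/4}+\sqrt{\alpha(1+\alpha\Lambda)/q},\qquad \Lambda=\log(1/q).$$
If $1\ll\beta\ll\beta_c$, the restoration that keeps the term is asymptotically independent of the image. If $\beta\gg\beta_c$, the two restorations agree asymptotically. This holds uniformly in $\alpha$ for images of small mean energy, and for every image when $\alpha$ is fixed. For fixed $\alpha$ and images bounded away from black and white, the term adds $s^2+O(s^3)+o(1)$ to the mean square error, where $s=\alpha\sqrt{\Lambda/q}/(4\pi\beta)\le1$.

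**KEYWORDS:** image processing, two-phase method, data-fitting term, Huber function, random field

**MSC2020:** 94A08 90C25 60K35

## INTRODUCTION

Salt-and-pepper noise replaces some pixels of an image by black or white. The two-phase method of Chan et al [1] removes it even at high noise levels. A median-type filter first finds the set $\mathscr N$ of corrupted pixels. The other pixels are then frozen at their observed values $y_i$, and one minimizes
$$\mathscr G_\alpha(u)=\sum_{i\in\mathscr N}|u_i-y_i|+\beta\mathscr F_\alpha(u),\tag{1}$$
where
$$\mathscr F_\alpha(u)=\sum_e\varphi_\alpha(\nabla_eu).\tag{2}$$
Here $e$ runs over the edges of the pixel grid, $\nabla_eu$ is the difference of $u$ along $e$, and $\varphi_\alpha$ is an edge-preserving potential.

The first sum in (1) is not smooth. Chan et al [2] proposed to delete it, and Cai et al [3] analysed the remaining functional. Gao and Wu [4] recently minimized (2) with the Huber potential by a modified PRP method, at noise levels up to 90%. They start from the statement that the deletion leaves the quality of the restoration unchanged. On the other hand, $\ell_1$ fitting is known to cause systematic errors at corrupted pixels [5]. We know of no estimate of the difference between the two restorations. So how large must $\beta$ be for (1) and (2) to give the same picture?

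On the gray scale, each $|u_i-y_i|$ is linear in $u_i$ with a random sign. The data term is therefore a random field in the sense of Imry and Ma [6] and Aizenman and Wehr [7]. The closest results concern two extreme interactions. Dario et al [8] found the size of random-field surfaces for uniformly convex potentials. Ding and Wirth [9] showed that the zero-temperature planar Ising model in a Gaussian field of strength $\varepsilon$ has correlation length $\exp(\Theta(\varepsilon^{-4/3}))$. Zhang [10] applied their estimate to total variation denoising of Gaussian noise. These results do not cover (1), because the Huber potential is quadratic at one scale and linear at another, the heights are bounded, and the surface is pinned on a sparse random set.

Motivated by [4] and [9], we determine the critical order $\beta_c$ across the whole range between these extremes. Under Assumption 1 below, and with $q\to0$, the results are as follows.

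- For $\beta\gg\beta_c$, both functionals recover images of small mean energy, uniformly in $\alpha$ (Theorem 1).
- For $\beta\gg\beta_c$ and fixed $\alpha$, the two restorations agree for every image. For images bounded away from black and white, we find the exact leading cost of the data term (Theorem 2).
- For $1\ll\beta\ll\beta_c$, the minimizer of (1) is asymptotically a function of the noise alone (Theorem 3).

## MODEL

In this section, we fix the setting and rewrite (1). The grid is $\mathscr A=\{1,\dots,M\}\times\{1,\dots,N\}$, and the gray scale is $I=[-\frac12,\frac12]$. The width $10$ used in [4] then becomes $\alpha=10/255$, while $\beta$ is unchanged. The true image $x\in I^{\mathscr A}$ is deterministic.

**Assumption 1**

(i) $\varphi_\alpha(t)=\alpha\varphi(t/\alpha)$ with $0<\alpha\le1$. The function $\varphi$ is even and convex, and $\varphi(0)=0$. Its derivative $\psi$ is 1-Lipschitz, $|\psi|\le1$, $|\psi(t)-t|\le|t|^3$, and $\psi'\ge\frac12$ a.e. on $[-\frac12,\frac12]$.

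(ii) Pixels belong to the clean set $\mathscr C$ independently with probability $q$. On $\mathscr C$ we observe $y_i=x_i$. Elsewhere $y_i=\xi_i/2$, where the $\xi_i$, $i\in\mathscr A$, are independent uniform signs, independent of $\mathscr C$. The first phase returns $\mathscr N=\mathscr A\setminus\mathscr C$.

(iii) $q$ is at most a small absolute constant, and $M,N\ge q^{-2}$.

Part (i) holds for the Huber function, for $\sqrt{1+t^2}-1$ and for $\log\cosh t$. Put
$$\varepsilon=\frac1\beta,\quad \Lambda=\log\frac1q,\quad \lambda=\frac q{1+\alpha\Lambda},\quad \beta_c=\Lambda^{3/4}+\sqrt{\frac\alpha\lambda},\quad L=\lceil q^{-3/2}\rceil .$$

Clipping to $I$ increases neither functional, so we minimize over $I$-valued $u$. For such $u$ we have $|u_i-y_i|=\frac12-\xi_iu_i$ on $\mathscr N$. Hence minimizing (1) is the problem
$$\min\Big\{\mathscr F_\alpha(u)-\varepsilon\sum\xi_iu_i:\ u\in I^{\mathscr A},\ u=x\text{ on }\mathscr C\Big\}.\tag{3}$$
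We write $u^\beta$ for an arbitrary choice of minimizer. The case $\varepsilon=0$ gives a minimizer $u^\infty$ of (2). The problem is symmetric under $(u,x,\xi)\mapsto(-u,-x,-\xi)$.

For a random function $f$ on pixels or edges, $\langle f\rangle$ denotes $\mathbb E\sum f$ divided by the number of pixels, and $\|f\|^2=\langle f^2\rangle$. Thus $\|u^\beta-x\|^2$ is the mean square error. Let
$$\omega_\alpha(t)=\min\{|t|,t^2/\alpha\},\qquad \mathscr E(v)=\sum_e\omega_\alpha(\nabla_ev).$$
We have $\varphi_\alpha\ge\omega_\alpha/8$ and $\omega_\alpha(t+t')\le4\omega_\alpha(t)+4\omega_\alpha(t')$. Also $\omega_\alpha(t)\ge t^2$ for $|t|\le1$. The Laplacian is $\Delta f_i=\sum_{j\sim i}(f_j-f_i)$. Constants $c,C>0$ are absolute unless stated otherwise.

## ANALYSIS ABOVE THE THRESHOLD

In this section, we bound $u^\beta$ by barriers built from a linear equation. Disjoint $L\times L$ squares cover all but a fraction $C\sqrt q$ of $\mathscr A$. We fix one such square and join its opposite sides to form a torus $\mathbb T$. In the lemmas and proofs of this section, sums and averages refer to $\mathbb T$.

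**Lemma 1** *Let $Z\ge-\frac12$ on $\mathbb T$ and $Z\ge x$ on $\mathscr C$. Let $a$ be an edge function with $|a|\le\frac14$. Then $v=(u^\beta-Z)_+$ takes values in $[0,1]$, vanishes on $\mathscr C$, and satisfies*
$$\tfrac18\mathscr E(v)\le3\sum\omega_\alpha(\nabla Z-\alpha a)+\varepsilon\sum\xi v-\sum\psi(a)\nabla v+6L .$$

*Proof:* Extend $v$ by zero to $\mathscr A$. Then $u^\beta-tv$ is admissible in (3) for $0\le t\le1$, so $\sum\psi(\nabla u^\beta/\alpha)\nabla v\le\varepsilon\sum\xi v$ on $\mathscr A$. Passing to $\mathbb T$ removes at most $4L$ edges and adds $2L$, which costs at most $6L$. Since $\nabla v$ lies between $0$ and $\nabla(u^\beta-Z)$,
$$\psi(\nabla u^\beta/\alpha)\nabla v\ge\psi\big((\nabla Z+\nabla v)/\alpha\big)\nabla v .$$
With $t=\nabla v/\alpha$ and $b=\nabla Z/\alpha-a$, it remains to show that
$$\big(\psi(a+b+t)-\psi(a)\big)t\ge\tfrac18\omega_1(t)-3\omega_1(b).$$
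If $|t|\ge2|b|$, the left side is at least $\frac12\min\{|t|/2,\frac14\}|t|\ge\frac18\omega_1(t)$. Otherwise $\omega_1(t)\le4\omega_1(b)$. In that case the left side is negative only if $t$ and $b+t$ have opposite signs. Both are then at most $|b|$ in modulus, so the left side is at least $-2\omega_1(b)$. □

**Lemma 2** *With probability at least $1-q$, every $v:\mathbb T\to[0,1]$ that vanishes on $\mathscr C$ satisfies $\lambda\sum v^2\le C\mathscr E(v)$.*

*Proof:* Cut the square into rectangular cells with sides between $m$ and $2m$, where $m=\lceil q^{-1/2}\rceil$. Group the cells into blocks with between $m'$ and $2m'$ cells per side, where $m'=\lceil12\sqrt\Lambda\rceil$. A cell meets $\mathscr C$ with probability at least $1-1/e$. By Hoeffding's inequality, fewer than half of the cells of a given block meet $\mathscr C$ with probability at most $q^5$. We exclude this event for all blocks.

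Let $\theta$ be a unit flow from $i$ to $j$ on an edge set $P$, with $|\theta|\le1$. Write $\mathscr E_P$ for the part of $\mathscr E(v)$ on $P$. Separating the edges with $|\nabla v|>\alpha$ gives $|v_i-v_j|\le\mathscr E_P+(\alpha\mathscr E_P\sum\theta^2)^{1/2}$. As $|v_i-v_j|\le1$,
$$(v_i-v_j)^2\le C\Big(1+\alpha\sum\theta^2\Big)\mathscr E_P.\tag{4}$$
Inside a cell we use the unit current flow, whose energy is the effective resistance $O(\Lambda)$. Let $Q'$ be the union of those cells of a block $Q$ that meet $\mathscr C$. Then (4) gives $\sum_{Q'}v^2\le C\mathscr E_Q/\lambda$, and $|Q'|\ge|Q|/8$.

The sides of $Q$ are of order $d=\sqrt{\Lambda/q}$. Apply (4) to paths that run first horizontally and then vertically. Each edge is used by $O(d^3)$ pairs, so
$$\frac1{|Q|}\sum_{i,j\in Q}(v_i-v_j)^2\le C(d+\alpha d^2)\mathscr E_Q\le C\mathscr E_Q/\lambda .$$
Now average $v_i^2\le2v_j^2+2(v_i-v_j)^2$ over $j\in Q'$, and sum over $i$ and $Q$. □

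For $2\le\ell\le q^{-5/4}$, define
$$G=(\ell^{-2}-\Delta)^{-1},\qquad w=G\xi,\qquad w_i^*=\max_{|j-i|\le3\ell}|w_j| .$$
We need the following bound from [9, Proposition 2.2 and Eq. (11)], which goes back to Leighton and Shor [11] and Talagrand. For independent standard Gaussian variables $h_i$ on an $L\times L$ square and $t>0$,
$$\mathbb P\Big(\max_B\frac{|\sum_Bh_i|}{|\partial B|}>C(\log L)^{3/4}+t\Big)\le2e^{-t^2/2}.\tag{5}$$
Here $\partial B$ is the edge boundary in $\mathbb Z^2$. The maximum is over connected subsets $B$, or equivalently over all nonempty subsets.

**Lemma 3** *The following hold.*

(a) $\|w\|^2=\frac{\ell^2}{4\pi}\big(1+O(1/\ell+\ell/L)\big)$ *and* $\mathbb E(w_i-w_j)^2\le C\ell|i-j|$.

(b) $\langle|\nabla w|^6\rangle\le C\Lambda^3$ *and* $\langle(w^*)^6\rangle\le C\ell^6$.

(c) *There is a random variable $S$ with $\mathbb ES^2\le C\Lambda^{3/2}$ such that $|\sum\nabla w\nabla f|\le S\sum|\nabla f|$ for all $f$.*

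*Proof:* The eigenvalues of $-\Delta$ are $[k]^2=4\sin^2(k_1/2)+4\sin^2(k_2/2)=|k|^2+O(|k|^4)$. Hence $\|w\|^2=L^{-2}\sum_k(\ell^{-2}+[k]^2)^{-2}$. Comparison with $(2\pi)^{-2}\int_{\mathbb R^2}(\ell^{-2}+|k|^2)^{-2}dk=\ell^2/4\pi$ gives the first claim. Likewise,
$$\mathbb E(w_i-w_j)^2\le CL^{-2}\sum_k\frac{\min\{1,|k|^2|i-j|^2\}}{(\ell^{-2}+|k|^2)^2}.$$
This is at most $C\ell|i-j|$ in general, and at most $C\log\ell$ for neighbors. Linear forms in $\xi$ are sub-Gaussian, so (b) follows, using Dudley's chaining bound [12] for $w^*$.

Let $S_0$ be the maximum in (5) with $\xi$ in place of $h$. Write $h_i=\xi_i|h_i|$ and apply Jensen's inequality given $\xi$. This yields $\mathbb ES_0^2\le C\Lambda^{3/2}$.

Next, $\sum\nabla w\nabla f=\sum\xi g$ with $g=f-\ell^{-2}Gf$. The operator $\ell^{-2}G$ is convolution with a probability kernel. Therefore $\sum g=0$ and $\sum|\nabla g|\le2\sum|\nabla f|$. By the $\ell_1$ Poincaré inequality, the sum of $|g|$ over the border of the square is at most $C(\sum|\nabla g|+L^{-1}\sum|g|)\le C\sum|\nabla g|$. Extend $g$ by zero to $\mathbb Z^2$ and integrate over its level sets. This gives $|\sum\xi g|\le CS_0\sum|\nabla f|$. □

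The next lemma is a discrete form of the Lipschitz truncation of Acerbi and Fusco [13]. It separates the linear and quadratic ranges of the potential.

**Lemma 4** *There is $C_0\ge1$ such that every $v$ on $\mathbb T$ can be written as $v_1+v_2$ with*
$$\sum|\nabla v_1|+\alpha^{-1}\sum|\nabla v_2|^2\le C_0\mathscr E(v).$$

*Proof:* Put $f_i=\sum_{e\ni i}|\nabla_ev|$. Let $g_i$ be the same sum restricted to edges with $|\nabla_ev|>\alpha$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $B=\{\mathcal Mg>\alpha\}$. The weak type inequality gives $|B|\le C\mathscr E(v)/\alpha$.

Off $B$ we have $g=0$ and $\mathcal Mf\le5\alpha$. The pointwise inequality $|v_i-v_j|\le C|i-j|(\mathcal Mf_i+\mathcal Mf_j)$ [14] shows that $v$ is $C\alpha$-Lipschitz off $B$. Let $v_2$ be a $C\alpha$-Lipschitz extension to $\mathbb T$, and let $v_1=v-v_2$.

On edges that avoid $B$, we have $\nabla v_1=0$ and $|\nabla v_2|^2/\alpha=\omega_\alpha(\nabla v)$. There are at most $4|B|$ other edges, and each contributes at most $\omega_\alpha(\nabla v)+C\alpha$. □

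For $b\ge0$ on $\mathbb T$, define the envelope $\rho[b]_i=\max_jb_j(1-|i-j|/\ell)_+$. For every edge $e\ni i$,
$$\rho[b]\ge b,\qquad \rho[b]_i+\ell|\nabla_e\rho[b]|\le2\max_{|j-i|\le2\ell}b_j.\tag{6}$$

**Theorem 1** *Under Assumption 1, for every image $x$ and every $\beta\in(0,\infty]$,*
$$\|u^\beta-x\|^2\le C\Big(\frac{\beta_c^2}{\beta^2}+\frac{\mathscr F_\alpha(x)}{\lambda MN}+q^{1/3}\Big).$$

*Proof:* We may assume $\beta\ge\beta_c$. Take $\ell=1/(\lambda\beta_c)$, so that $2\le\ell\le q^{-5/4}$ and $\alpha\ell\le\beta_c$. Put $\theta=1/(32C_0)$. In Lemma 1, let
$$Z=x+\alpha\varepsilon\big(w+\rho[|w|]\big)\ge x,$$
and let $a$ be $\varepsilon\nabla w$ clipped to $[-\theta,\theta]$.

Set $\eta=\varepsilon\nabla w-\psi(a)$. Both $|\eta|$ and $|\varepsilon\nabla w-a|$ are at most $C|\varepsilon\nabla w|^3$. Their mean squares are at most $C\varepsilon^6\Lambda^3\le C\varepsilon^2$, since $\beta\ge\Lambda^{3/4}$. Together with (6) and Lemma 3, this gives
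$$\langle\omega_\alpha(\nabla Z-\alpha a)\rangle+\alpha\|\eta\|^2\le C\langle\omega_\alpha(\nabla x)\rangle+C\alpha\varepsilon^2.\tag{7}$$
The equation for $w$ gives
$$\varepsilon\sum\xi v-\sum\psi(a)\nabla v=\varepsilon\ell^{-2}\sum wv+\sum\eta\nabla v .$$

Suppose that $\varepsilon S\le\theta$ and that the event of Lemma 2 occurs. This fails with probability at most $C\varepsilon^2\Lambda^{3/2}+q$. Split $v$ by Lemma 4. Lemma 3(c) and $|\psi(a)|\le\theta$ give $\sum\eta\nabla v_1\le2\theta\sum|\nabla v_1|$. Using Young's inequality for $v_2$, we get
$$\sum\eta\nabla v\le\tfrac1{16}\mathscr E(v)+C\alpha\sum\eta^2 .$$
Insert this in Lemma 1 and apply Lemma 2. Absorbing the term $\sum wv$ by Young's inequality leaves
$$\lambda\sum v^2\le C\Big(\sum\omega_\alpha(\nabla Z-\alpha a)+\alpha\sum\eta^2+\frac{\varepsilon^2}{\lambda\ell^4}\sum w^2+L\Big).$$
On the exceptional event we use $v\le1$. By (7),
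$$\|v\|^2\le C\Big(\frac{\langle\omega_\alpha(\nabla x)\rangle}\lambda+\varepsilon^2\beta_c^2+\frac1{\lambda L}+q\Big).$$

Finally, $(u^\beta-x)_+\le v+2\alpha\varepsilon w^*$ and $\|\alpha\varepsilon w^*\|\le C\varepsilon\beta_c$. The negative part is bounded by symmetry. The edges added to form $\mathbb T$ contribute $O(1/L)$ to $\langle\omega_\alpha(\nabla x)\rangle$, and $1/(\lambda L)\le Cq^{1/3}$. Averaging over the squares completes the proof. □

For a rough image, $x$ is a poor reference function. We replace it by its harmonic interpolant, and we correct $w$ near the clean pixels in the manner of Cioranescu and Murat [15].

We use the following standard facts [16]. Let $\gamma^t$ equal $1$ at the origin, vanish for $|i|\ge t$, and be harmonic elsewhere. Then $-\Delta\gamma^t=c_t(\delta_0-\nu^t)$, where $\nu^t$ is the exit distribution of simple random walk from the disc, and
$$|\nabla\gamma^t|\le c_t=\sum|\nabla\gamma^t|^2\le4 .$$
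For $t\ge1$ we have $1/c_t=\frac1{2\pi}\log t+O(1)$ and $\nu^t\le C/t$. A harmonic function bounded by $1$ on a disc of radius $t$ has gradient $O(1/t)$ on the concentric disc of radius $t/2$. Also $G_{ij}\le C\log(2+\ell/(1+|i-j|))$.

For the rest of this section, take
$$r=q^{-1/2}/\Lambda,\qquad \ell^2=\frac1{qc_r}=\frac\Lambda{4\pi q}\Big(1+O\Big(\frac{\log\Lambda}\Lambda\Big)\Big).\tag{8}$$
Let $z$ equal $x$ on $\mathscr C$ and be harmonic on the rest of $\mathbb T$. If $\mathbb T$ has no clean pixel, set $z=0$. For $p\in\mathscr C$, let $d_p$ be the distance to the nearest other clean pixel. Put
$$r_p=\min\{r,d_p/4\},\qquad\gamma_p=\gamma^{r_p}(\cdot-p),\qquad W=w-\sum_{p\in\mathscr C}w_p\gamma_p .$$
The $\gamma_p$ have disjoint supports. Thus $W=0$ on $\mathscr C$, and $|W_j|\le2w_i^*$ whenever $|j-i|\le2\ell$.

**Lemma 5** *We have*
$$\|W-w\|\le C\ell/\Lambda,\qquad\langle|\nabla W|^6\rangle\le C\ell^4\Lambda^{-4},\qquad\langle|\nabla z|^6\rangle\le C\ell^{-2}\Lambda^{-4}.$$
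*Moreover, every random $v$ that vanishes on $\mathscr C$ satisfies*
$$|\langle\xi v\rangle-\langle\nabla W\nabla v\rangle|\le C\Lambda^{-1/3}\big(\|\nabla v\|+\|v\|/\ell\big).\tag{9}$$

*Proof:* Since $w$ is independent of $\mathscr C$, we have $\|W-w\|^2\le Cqr^2\ell^2$, which is the first bound. Given $p\in\mathscr C$, the event $d_p\le q^{-1/4}$ has probability $O(\sqrt q)$. So the conditional mean of $c_{r_p}^m$ is $O(\Lambda^{-m})$ for $1\le m\le5$. As $\sum|\nabla\gamma_p|^6\le c_{r_p}^5$, we get $\langle|\nabla W|^6\rangle\le C\Lambda^3+Cq\ell^6\Lambda^{-5}$, which gives the second bound.

Comparing $z$ with $\sum x_p\gamma_p$ by the Dirichlet principle gives $\|\nabla z\|^2\le Cq/\Lambda$. Let $d=q^{-1/8}$ and fix an edge $e$. Except with probability $O(q^{3/2})$, at most one clean pixel lies within $2d$ of $e$. If none lies within $d/4$, then $|\nabla_ez|\le C/d$. Otherwise let $p$ be that pixel. On the disc of radius $d$ about $p$, we have $z=h+(z_p-h_p)\gamma^d(\cdot-p)$ with $h$ harmonic and $|h|\le\frac12$. In both cases $|\nabla_ez|\le C/\Lambda$. Hence $\langle|\nabla z|^6\rangle\le Cq\Lambda^{-5}+Cq^{3/2}$, which gives the third bound.

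For (9), start from
$$\sum\xi v-\sum\nabla W\nabla v=\ell^{-2}\sum wv+\sum_{p\in\mathscr C}w_p\sum\nabla\gamma_p\nabla v .$$
We first replace every $\gamma_p$ by $\gamma^r(\cdot-p)$. Let $n_p$ count the clean pixels within $4r$ of $p$, including $p$. Only pixels with $n_p\ge2$ are affected. By the Cauchy–Schwarz inequality, the change in $\sum_pw_p\nabla\gamma_p$ has mean square at most
$$Cq\ell^2\,\mathbb E[n_p1_{n_p\ge2}\mid p\in\mathscr C]\le Cq\ell^2\cdot qr^2\le C/\Lambda .$$
Since $v=0$ on $\mathscr C$, the expression after this replacement equals $\sum(F_1-F_2)v$, where
$$F_1=\ell^{-2}(w-\nu^r*w),\qquad F_2=c_r\,\nu^r*\big(w(1_{\mathscr C}-q)\big).$$
Lemma 3(a) gives $\ell\|F_1\|\le C\sqrt{r/\ell}\le C\Lambda^{-3/4}$. The variables $w_p(1_{p\in\mathscr C}-q)$ are orthogonal, so
$$\langle F_2\,GF_2\rangle\le c_r^2q\|w\|^2\sum_{i,j}\nu_i^r\nu_j^rG_{ij}\le Cc_r\log(\ell/r)\le C\frac{\log\Lambda}\Lambda .$$
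Finally, $|\langle F_2v\rangle|^2\le\langle F_2\,GF_2\rangle(\|\nabla v\|^2+\ell^{-2}\|v\|^2)$. These estimates prove (9). □

**Theorem 2** *Let Assumption 1 hold. Let $x$ be any image, and put $\kappa=\frac12-\max|x_i|\ge0$. Suppose that*
$$s=\frac\alpha{4\pi\beta}\sqrt{\frac\Lambda q}\le1,$$
*and put $R=\min\{s,s^3/\kappa^2\}+s\Lambda^{-1/3}+\Lambda^{-2}$, the minimum being $s$ if $\kappa=0$. Then, with $C_\alpha$ depending only on $\alpha$,*
$$\big|\,\|u^\beta-u^\infty\|-s\,\big|\le C_\alpha R,\qquad\big|\,\|u^\beta-x\|^2-\|u^\infty-x\|^2-s^2\,\big|\le C_\alpha R .$$

*Proof:* In this proof, constants may depend on $\alpha$. By (8), $\alpha\varepsilon\ell$ is of order $s$. Put
$$\rho=\rho\big[(\alpha\varepsilon|W|-\kappa)_+\big],\qquad Z=z+\alpha\varepsilon W+\rho .$$
The maximum principle gives $Z\ge z-\kappa\ge-\frac12$, and $Z\ge x$ on $\mathscr C$. For $t\ge0$ we have $(t-\kappa)_+\le\min\{t,t^3/\kappa^2\}$. So (6) and Lemma 3(b) give $\|\rho\|+\ell\|\nabla\rho\|\le CR$.

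Let $\sigma=\nabla z/\alpha+\varepsilon\nabla W$, and let $a$ be $\sigma$ clipped to $[-\frac14,\frac14]$. By Lemma 5,
$$\|\sigma-a\|+\|\sigma-\psi(a)\|\le C\langle\sigma^6\rangle^{1/2}\le C\Lambda^{-2}/\ell .$$
Take $v$ from Lemma 1 and set $X=\ell\|\nabla v\|+\|v\|$. We have $\nabla Z-\alpha a=\alpha(\sigma-a)+\nabla\rho$ and $\sum\nabla z\nabla v=0$. Lemma 1 and (9) therefore yield
$$\ell^2\langle\omega_\alpha(\nabla v)\rangle\le C(R^2+RX+\ell^2/L).$$
Since $\lambda\ell^2\ge c$, Lemma 2 gives $X^2\le C\ell^2\langle\omega_\alpha(\nabla v)\rangle+Cq$. Also $q+\ell^2/L\le C\Lambda^{-4}$. Hence $X\le CR$.

Combining this with the symmetric estimate and the bound on $W-w$, we obtain
$$\|u^\beta-z-\alpha\varepsilon w\|\le CR .$$
The case $\varepsilon=0$ gives $\|u^\infty-z\|\le C\Lambda^{-2}$. Lemma 3(a) and (8) give $\|\alpha\varepsilon w\|=s(1+O(\Lambda^{-1/3}))$. Moreover $\langle(z-x)w\rangle=0$, because $z$ depends only on $\mathscr C$. Both claims follow on each square. The uncovered pixels change them by $O(q^{1/4})=O(R)$. □

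## ANALYSIS BELOW THE THRESHOLD

In this section, we show that both terms of $\beta_c$ are needed. Extend $\mathscr C$ and $\xi$ to $\mathbb Z^2$. For a finite set $\Omega$ and a real field $h$, define
$$E^\pm(\Omega,h)=\min\Big\{\sum_e\varphi_\alpha(\nabla_eu)-\varepsilon\sum_{\Omega\setminus\mathscr C}h_iu_i:\ u\in I^{\mathbb Z^2},\ u=\pm\tfrac12\text{ off }\Omega\setminus\mathscr C\Big\}.$$
Convexity gives
$$\varphi_\alpha(\nabla(u\vee u'))+\varphi_\alpha(\nabla(u\wedge u'))\le\varphi_\alpha(\nabla u)+\varphi_\alpha(\nabla u').$$
Hence such problems, including (3), have largest and smallest minimizers. Both increase with the field and with the prescribed values. We call this the comparison principle.

For $i\in\Omega\setminus\mathscr C$, let $D_i(\Omega)$ be the value at $i$ of the largest minimizer for $E^+$ minus the smallest minimizer for $E^-$. Set $D_i(\Omega)=0$ for other $i$. Then $0\le D_i\le1$, and $D_i(\Omega)$ decreases as a set $\Omega\ni i$ grows. Let $\bar D_i$ be the average of $D_i$ over $h_i\in[-1,1]$, with $h_j=\xi_j$ for $j\ne i$.

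Put $\Gamma(\Omega)=E^-(\Omega,\xi)-E^+(\Omega,\xi)$, which is an odd function of $\xi$. Write $\partial_i$ for half the difference between the values at $\xi_i=1$ and $\xi_i=-1$. The minima are concave in $h_i$, with derivative $-\varepsilon u_i$ almost everywhere, and $\varphi_\alpha$ is 1-Lipschitz. Therefore
$$\partial_i\Gamma(\Omega)=\varepsilon\bar D_i(\Omega),\qquad|\Gamma(\Omega)|\le|\partial\Omega|+4|\Omega\cap\mathscr C|.\tag{10}$$
Finally, let $\mu=\mathbb E\bar D_0([-L,L]^2)$. By translation invariance,
$$\mathbb E\bar D_i(\Omega)\ge\mu\quad\text{whenever } i\in\Omega\subset i+[-L,L]^2.\tag{11}$$

The first bound on $\mu$ follows the fluctuation argument of [7], with a capacity in place of the boundary length.

**Lemma 6** *If $\alpha\ge\lambda$, then $\mu\le C(\beta\sqrt{\lambda/\alpha}+\sqrt q)$.*

*Proof:* Let $\chi:\mathbb Z^2\to[0,1]$ vanish off $\Omega\setminus\mathscr C$ and equal $1$ on a set $V$. We claim that changing the signs on $V$ changes $\Gamma(\Omega)$ by at most $\pi^2\mathscr E(\chi)$.

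Let $\xi$ and $\xi'$ agree off $V$. Let $u$ and $u'$ attain $E^+(\Omega,\xi)$ and $E^-(\Omega,\xi')$. With $\zeta=\sin^2(\pi\chi/2)$, set
$$\tilde u=\zeta u+(1-\zeta)u',\qquad\tilde u'=(1-\zeta)u+\zeta u'.$$
These are admissible for $E^-(\Omega,\xi)$ and $E^+(\Omega,\xi')$, and the sum of the two field terms is unchanged.

Fix an edge. Let $\bar\zeta$ be the mean of $\zeta$ at its ends, and let $\vartheta=\min\{\bar\zeta,1-\bar\zeta\}$. Factoring the differences of $\sin^2$ and $\cos^2$ gives $|\nabla\zeta|^2\le\pi^2\vartheta|\nabla\chi|^2$. The pairs $(\nabla u,\nabla u')$ and $(\nabla\tilde u,\nabla\tilde u')$ have the same mean $m$. Their absolute half-differences $d$ and $\tilde d$ satisfy
$$\tilde d\le(1-2\vartheta)d+|\nabla\zeta| .$$
For $t\ge0$, the derivative of $\varphi_\alpha(m+t)+\varphi_\alpha(m-t)$ lies in $[0,\min\{2,2t/\alpha\}]$. So the edge energy increases only if $\tilde d>d$. In that case $\tilde d-d\le|\nabla\zeta|$ and $\tilde d\le|\nabla\zeta|/(2\vartheta)$. The increase is at most
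$$|\nabla\zeta|\min\{2,|\nabla\zeta|/(\alpha\vartheta)\}\le\pi^2\omega_\alpha(\nabla\chi).$$
Summing over edges, and then exchanging $\xi$ and $\xi'$, proves the claim.

Now take $\ell=\lceil(\alpha\lambda)^{-1/2}\rceil\le L/4$ and $\Omega=[-2\ell,2\ell]^2$. There is a cutoff $\chi_\Omega$ that equals $1$ on $[-\ell,\ell]^2$, vanishes off $\Omega$, and has $\mathscr E(\chi_\Omega)\le C/\alpha$. For $p\in\Omega\cap\mathscr C$, put $\chi_p=1-\delta_p$ if $\alpha\Lambda\le1$, and otherwise put
$$\chi_p(i)=\min\Big\{1,\frac{\log(1+|i-p|)}{\log(1+q^{-1/4})}\Big\}.$$
In both cases $\mathscr E(\chi_p)\le C\lambda/q$. Let $\chi$ be the minimum of all these cutoffs. Then $\mathbb E\mathscr E(\chi)\le C(1/\alpha+\lambda\ell^2)\le C/\alpha$.

The set $V=\{\chi=1\}\cap[-\ell,\ell]^2$ depends only on $\mathscr C$. On average it omits at most $C\sqrt q\,\ell^2$ pixels of $[-\ell,\ell]^2$. Condition on $\mathscr C$ and the signs off $V$. Then (10) and the claim give
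$$\varepsilon\,\mathbb E\sum_V\bar D_i(\Omega)=\mathbb E\Big[\Gamma(\Omega)\sum_V\xi_i\Big]\le C\ell/\alpha .$$
By (11), $\mu\le C\beta/(\alpha\ell)+C\sqrt q$. □

The second bound uses the multiscale construction and the monotonicity argument of Ding and Wirth [9]. We adapt them to continuous heights, random signs and pinned pixels.

**Lemma 7** $\mu^2\le C\beta\Lambda^{-3/4}$.

*Proof:* Let $n$ be the largest integer with $8^{2n}\le1/q$, so that $n$ is of order $\Lambda$. Put $\delta=n^{-1/2}$ and $\ell_k=8^{2n-k}$ for $0\le k<n$. At level $k$, divide $[0,\ell_0]$ into intervals $J$ of length $\ell_k$. Let $T_J$ be the symmetric tent function on $J$ of height $\delta\ell_k$. For a sum $f$ of distinct tents, define
$$\Omega_f=\{i\in\mathbb Z^2:\ 0\le i_1\le\ell_0,\ f(i_1)<i_2\le2\ell_0\}.$$
The derivatives of the tents are orthogonal, so $\int(f')^2\le4n\delta^2\ell_0=4\ell_0$. Hence $|\partial\Omega_f|\le C\ell_0$. Let $\Gamma_f$ be the average of $\Gamma(\Omega_f)$ over $\mathscr C$. By (10) and $q\ell_0\le1$,
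$$|\Gamma_f|\le C\ell_0\quad\text{for all }f\text{ and all }\xi.\tag{12}$$

Start from $f=0$ and examine the intervals one at a time, in order of increasing level. For the current $f$ and an interval $J$ of level $k$, define the test set
$$P=\{i:\ i_1\text{ lies in the middle half of }J,\ \ \delta\ell_k/4<i_2-f(i_1)\le\delta\ell_k/2\}.$$
Then $P\subset\Omega_f\setminus\Omega_{f+T_J}$. Since $\delta\ell_k\ge8$, we have $|P|\ge c\delta\ell_k^2$. Treating $f$ as a fixed function, put
$$Y=\Gamma_f-\Gamma_{f+T_J},\qquad g=\mathbb E[Y\mid\xi_i,\ i\in P].$$
If $g>0$, accept $J$ and replace $f$ by $f+T_J$. Otherwise reject $J$.

We first estimate $g$ for fixed $f$. By (10) and (11), for $i\in P$ we have $0\le\partial_ig\le\varepsilon$ and $\mathbb E\,\xi_ig\ge\varepsilon\mu$. Also $\mathbb Eg=0$ by oddness. So $\hat g=g/(\varepsilon\sqrt{|P|})$ has second moment at most $1$, by the Efron–Stein inequality [12]. With $\Sigma=|P|^{-1/2}\sum_P\xi_i$, Hölder's inequality gives
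$$\mu\le\mathbb E\,\hat g\Sigma\le(\mathbb E|\hat g|)^{1/2}(\mathbb E\hat g^2)^{1/4}(\mathbb E\Sigma^4)^{1/4}.$$
Therefore
$$\mathbb Eg_+=\tfrac12\mathbb E|g|\ge c\varepsilon\mu^2\sqrt\delta\,\ell_k.\tag{13}$$

Next, fix the earlier decisions. They determine $f$ and all earlier test sets.

- An accepted test set lies outside $\Omega_f$. So $Y$ does not depend on its signs.
- A rejected test set of level $k'$ lies in $\Omega_{f+T_J}$, because the later tents over it have total height at most $\delta\ell_{k'}/7$. On this set $\partial_iY\le0$, by (10) and the monotonicity of $D_i$ in the domain.

In particular, all the test sets are disjoint. Each rejection is a decreasing event of the signs in its test set. Harris's inequality [12] now shows that the conditional mean of $Y$, given the earlier decisions and the signs on $P$, is at least $g$. Thus the conditional mean of $Y1_{g>0}$ given the earlier decisions is at least $\mathbb Eg_+$.

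The accepted values of $Y$ telescope, and their sum is at most $C\ell_0$ by (12). Summing (13) over all intervals gives $c\varepsilon\mu^2n^{3/4}\ell_0\le C\ell_0$. □

**Theorem 3** *Let Assumption 1 hold and let $\beta\le\beta_c$. There are random images $U^-\le U^+$, which depend on the noise but not on $x$, such that every minimizer of (3), for every $x$, lies between them. They satisfy*
$$\langle U^+-U^-\rangle\le C\sqrt{\beta/\beta_c}+C\sqrt q+\min\{\tfrac12,C\beta^{-1/3}\}.\tag{14}$$
*Moreover, for every image,*
$$\langle|u^\beta-x|\rangle\ge\langle|x|\rangle-\tfrac12\langle U^+-U^-\rangle.\tag{15}$$

*Proof:* Let $U^+$ be the largest minimizer of (3) for $x\equiv\frac12$, and let $U^-$ be the smallest for $x\equiv-\frac12$. The comparison principle gives $U^-\le u^\beta\le U^+$. By symmetry, $\mathbb EU_i^-=-\mathbb EU_i^+$. Hence $|\mathbb Eu_i^\beta|\le\frac12\mathbb E(U_i^+-U_i^-)$, which proves (15).

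Use Lemma 6 if $\sqrt{\alpha/\lambda}\ge\Lambda^{3/4}$, and Lemma 7 otherwise. In both cases $\mu\le C\sqrt{\beta/\beta_c}+C\sqrt q$.

Let $i$ be farther than $L+1$ from the border. This excludes a fraction at most $C\sqrt q$ of the pixels. Write $U_i^\pm(t)$ for the value obtained when $\xi_i$ is replaced by $t$. Monotonicity in $t$, symmetry, and comparison on $i+[-L,L]^2$ give
$$2\,\mathbb EU_i^+(-1)\le\tfrac12\int_{-1}^1\mathbb E\big(U_i^+(t)-U_i^-(t)\big)dt\le\mu+q .$$
We also have
$$\mathbb E(U_i^+-U_i^-)=\mathbb EU_i^+(1)+\mathbb EU_i^+(-1),\qquad\mathbb EU_i^+(1)-\mathbb EU_i^+(-1)=2\,\mathbb E\,\xi_iU_i^+\ge0 .$$
Since $U_i^+(1)\le\frac12$, it follows that
$$\mathbb E(U_i^+-U_i^-)\le\mu+q+\min\{\tfrac12,\,2\,\mathbb E\,\xi_iU_i^+\}.$$

It remains to show that $m=\langle\xi U^+\rangle\le C\beta^{-1/3}$, and we may assume $\beta\ge1$. Comparing $U^+$ with the constant $\frac12$ in (3) gives $\|\nabla U^+\|^2\le8\varepsilon m$. Divide $\mathscr A$ into rectangles with sides between $k$ and $2k$, where $k=\lceil\beta^{1/3}\rceil$. The means of $U^+$ over the rectangles contribute at most $1/k$ to $m$. By the Poincaré inequality, the remainder contributes at most $Ck\sqrt{\varepsilon m}$. Thus $m\le C(1/k+k^2\varepsilon)\le C\beta^{-1/3}$. □

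**Remark 1** Theorems 1 and 3 show that the order of $\beta_c$ is sharp, uniformly in $\alpha$. Let $q\to0$ and take a constant image with fixed value $|x|>\frac14$. The functional (2) recovers it, and so does (1) if $\beta/\beta_c\to\infty$. If $\beta/\beta_c\to0$, the mean absolute error of (1) is at least $|x|-\frac14-o(1)$. If also $\beta\to\infty$, the right side of (14) tends to zero. Then, for every image, (1) is asymptotically no better in mean absolute error than a blank mid-gray picture. Table 1 lists the three regimes.

**Table 1** Order of the critical regularization parameter.

| Width of the potential | Order of $\beta_c$ |
|---|---|
| $\alpha\le q\Lambda^{3/2}$ | $\Lambda^{3/4}$ |
| $q\Lambda^{3/2}\le\alpha\le1/\Lambda$ | $\sqrt{\alpha/q}$ |
| $1/\Lambda\le\alpha\le1$ | $\alpha\sqrt{\Lambda/q}$ |

**Remark 2** Theorem 1 allows edges. Suppose that $M=N$ and that $x$ has total variation $O(N)$, as for a fixed piecewise smooth picture. Then $\mathscr F_\alpha(x)/(\lambda N^2)=O(q\Lambda)$, which tends to zero.

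**Remark 3** For $\alpha=10/255$, the formula gives $\beta_c\approx2.5$ at 90% noise and $\beta_c\approx5.3$ at 99% noise. Our constants are not explicit and the theorems require small $q$, so these values are only indicative.

## CONCLUSION

We have compared the two second-phase functionals under symmetric, exactly detected salt-and-pepper noise of high level. The data-fitting term acts as a random field, and its effect changes at $\beta$ of order $\beta_c$. For $1\ll\beta\ll\beta_c$ it erases the image, so deleting it is necessary. For $\beta\gg\beta_c$ and fixed $\alpha$ it is harmless for every image. Away from black and white, its leading cost in mean square error is $\alpha^2\log(1/q)/(16\pi^2\beta^2q)$, up to the remainder in Theorem 2.

Above the threshold, our estimate that is uniform in $\alpha$ needs images of small mean energy. Arbitrary rough images with $\alpha\to0$, unequal salt and pepper probabilities, and detection errors remain to be studied.
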